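# A short proof of strong duality for extended infinite monotropic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Luc and Volle characterized strong duality for extended infinite monotropic problems by a closedness property of an infinite sum of epigraphs. We give a short proof of their theorem under their assumptions: the data are proper convex and lower semicontinuous, the problem is feasible, and the conjugates of the summands are summable at some point of finite support. The proof rests on the Fenchel–Moreau theorem and on changing finitely many coordinates of that point. It uses neither the conjugate nor the lower semicontinuity of the infinite sum, and no sum rule for conjugates. The same argument gives their criterion for reverse strong duality, for proper convex data, when the dual is feasible and the infinite sum is finite somewhere.

**Keywords** Monotropic optimization · Strong duality · Infinite sum · Closedness condition

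**Mathematics Subject Classification** 90C25 · 90C46 · 49N15

## 1 Introduction

Monotropic programming, in the sense of Rockafellar [11], deals with problems of the form

$$
\text{minimize}\quad f_1(x_1)+\dots+f_m(x_m)\qquad\text{subject to}\quad (x_1,\dots,x_m)\in K,
$$

where the $f_i$ are convex functions of one real variable and $K$ is a linear subspace. Bertsekas [1] extended the model to vector variables (see also [3]). For infinitely many summands, Burachik and Majeed [5] found a sufficient condition for strong duality with dual variables of finite support, and Ghate [7] obtained duality results by truncation. Luc and Volle [9] then considered the minimization of

$$
f(x)+g(x)-\langle\bar x^*,x\rangle,\qquad f(x):=\sum_{i\in I}f_i(x_i),
$$

over a product of locally convex spaces, with $f_i$ and $g$ proper convex and lower semicontinuous. They assume that the problem is feasible and that the conjugates $f_i^*$ are summable at a point of finite support. Their main theorem, Theorem 1 of [9], says that strong duality holds exactly when a set $Q$, the sum of the epigraphs of all the $f_i^*$ and of $g^*$, is closed regarding the vertical line through $\bar x^*$.

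The only earlier proof of this equivalence that we know is the one in [9]. It has four stages. First $f^*$ is computed by an interchange rule for suprema and infinite sums, for which the reader is referred to [5]. Next $f$ is shown to be proper convex and lower semicontinuous. Then $\operatorname{epi}f^*$ is identified with an infinite sum of epigraphs. Finally Boţ's duality theorem for two functions, Theorem 9.2 of [2], is applied to $f$ and $g$.

The purpose of this note is to show that the passage through $f^*$ is unnecessary. We read the points of $Q$ as affine functions and observe that their upper envelope is $f+g$. To see this it is enough to fix one summable choice of points in the epigraphs and to vary finitely many of them. The envelope determines the closure of $Q$, and the theorem follows by inspecting one vertical line. Thus a single computation with finite sums replaces the first three stages, and the Fenchel–Moreau theorem replaces the fourth. The computation is symmetric in the primal and dual spaces, so it also yields the reverse duality criterion of [9].

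The tools are classical, and our contribution is the shorter route. Changing finitely many coordinates is the discrete form of Rockafellar's argument on decomposable spaces [10], and Lemma 2 below is an interchange rule of the same family as Lemma A.2 of [5]. Lemma 1 is the biconjugation argument that underlies closedness conditions such as those of [2,4]. Li and Ng [8] used weak\* sums of epigraphs for infinite families of functions on a Banach space, and Dinh, Goberna and Volle [6] studied duality for suprema of finite partial sums. No result of these papers is assumed here.

The note is organized as follows. Section 2 fixes the notation and records a consequence of the Fenchel–Moreau theorem. Section 3 computes the envelope of an infinite sum of epigraphs. The main theorem is proved in Sect. 4. In Sect. 5 we treat reverse strong duality and deduce, without truncation, the zero duality gap theorem of [9].

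## 2 Preliminaries

Let $\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$, let $I$ be a nonempty set, and let $\mathcal I$ be the set of its nonempty finite subsets, directed by inclusion. The sum $\sum_{i\in I}t_i$ of a family in $\mathbb R_\infty$ is the limit in $[-\infty,+\infty]$ of the net $(\sum_{i\in J}t_i)_{J\in\mathcal I}$, provided that this limit exists. The family is *summable* if the limit is real.

**Remark 1** If $(b_i)_i$ is summable and $b_i\le t_i\le+\infty$ for all $i$, then the finite sums of the $t_i-b_i$ increase with $J$. Hence $\sum_{i\in I}t_i$ exists in $\mathbb R_\infty$ and

$$
\sum_{i\in I}t_i=\sum_{i\in I}b_i+\sup_{J\in\mathcal I}\sum_{i\in J}(t_i-b_i).\tag{1}
$$

Let $(Z,Z^*)$ be a dual pair of separated locally convex spaces. Conjugates are taken with respect to this pair, in either direction. We use the following textbook result (Theorem 2.3.3 of [12]).

**Fenchel–Moreau theorem** *If $h$ is proper convex and lower semicontinuous on $Z$, then $h^*$ is proper and $h^{**}=h$.*

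A set $E\subset Z\times\mathbb R$ is *closed regarding* a set $W$ if $E\cap W=\overline E\cap W$. We define the *envelope* of $E$ by

$$
e_E(z^*):=\sup\{\langle z^*,z\rangle-r:(z,r)\in E\},\qquad z^*\in Z^*.
$$

The definition gives $e_{\operatorname{epi}h}=h^*$ and $e_{\overline E}=e_E$, as well as $e_{E+F}=e_E+e_F$ for nonempty $E$ and $F$.

**Lemma 1** *Let $E\subset Z\times\mathbb R$ be convex, with $E+(\{0\}\times\mathbb R_+)\subset E$. If $e_E$ is finite at some point, then $\overline E=\operatorname{epi}(e_E)^*$.*

*Proof* The set $\overline E$ is closed, convex and stable under upward translations. It is therefore the epigraph of a convex lower semicontinuous function $\psi$, and $\psi^*=e_E$. Since $\psi^*$ takes a finite value, $\psi$ is proper. Hence $\psi=\psi^{**}=(e_E)^*$. □

## 3 Infinite sums of epigraphs

Let $(X_i,X_i^*)$, $i\in I$, be dual pairs of separated locally convex spaces. The space $\mathcal X:=\prod_{i\in I}X_i$ carries the product topology. Its dual $\mathcal X^*$ consists of the families $x^*=(x_i^*)_i$ of finite support and carries the weak\* topology. The pairing is the finite sum $\langle x^*,x\rangle=\sum_{i\in I}\langle x_i^*,x_i\rangle$.

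In this section $(U,V)$ is either $(\mathcal X^*,\mathcal X)$ or $(\mathcal X,\mathcal X^*)$, and $(U_i,V_i)$ are the corresponding factors. Given functions $\phi_i:U_i\to\mathbb R_\infty$, we put

$$
S:=\Big\{\Big(u,\sum_{i\in I}r_i\Big):\ u\in U,\ (r_i)_i\text{ summable},\ \phi_i(u_i)\le r_i\text{ for all }i\Big\}.\tag{2}
$$

This set is convex when the $\phi_i$ are convex.

The set $S$ is the weak sum of epigraphs used in [9]. Indeed, embed each $U_i\times\mathbb R$ canonically in $U\times\mathbb R$. By definition, $(u,r)$ is the weak sum of the embedded points $(u_i',r_i)$ if

$$
\langle u,v\rangle+rt=\sum_{i\in I}\big(\langle u_i',v_i\rangle+r_it\big)\quad\text{for all }(v,t)\in V\times\mathbb R.
$$

Testing with $(0,1)$ gives $r=\sum_ir_i$, and testing with $t=0$ and $v$ supported at $i$ gives $u_i'=u_i$. Conversely, these equalities imply the displayed one. Following [9], we denote $S$ by $\sum_{i\in I}^{w^*}L_i(\operatorname{epi}\phi_i)$ if $U=\mathcal X^*$, and by $\sum_{i\in I}^{w}M_i(\operatorname{epi}\phi_i)$ if $U=\mathcal X$, where $L_i$ and $M_i$ are the embeddings.

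**Lemma 2** *If $(\phi_i(a_i))_i$ is summable for some $a\in U$, then*

$$
e_S(v)=\sum_{i\in I}\phi_i^*(v_i)\quad\text{for all }v\in V.
$$

*Proof* The numbers $b_i:=\langle a_i,v_i\rangle-\phi_i(a_i)$ are summable and $b_i\le\phi_i^*(v_i)$, so the right-hand side exists by Remark 1. Adding the inequalities $\langle u_i,v_i\rangle-r_i\le\phi_i^*(v_i)$ gives "$\le$".

Now fix $J\in\mathcal I$. Choose $(u_i,r_i)\in\operatorname{epi}\phi_i$ freely for $i\in J$, and keep $(u_i,r_i)=(a_i,\phi_i(a_i))$ for $i\notin J$. Only finitely many coordinates have changed, so $(u,\sum_ir_i)\in S$. The supremum over these finitely many independent choices gives

$$
e_S(v)\ge\sum_{i\in I}b_i+\sum_{i\in J}\big(\phi_i^*(v_i)-b_i\big).
$$

Taking the supremum over $J$ and using (1), we obtain "$\ge$". □

## 4 Strong duality

Let $f_i:X_i\to\mathbb R_\infty$, $i\in I$, and $g:\mathcal X\to\mathbb R_\infty$ be proper functions. We make the following hypothesis.

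**(A)** *There is $z^*\in\mathcal X^*$ such that $\sum_{i\in I}f_i^*(z_i^*)\in\mathbb R$.*

Under (A) the sum $f(x):=\sum_if_i(x_i)$ exists in $\mathbb R_\infty$ for every $x\in\mathcal X$, by Remark 1 and the inequalities $f_i(x_i)\ge\langle z_i^*,x_i\rangle-f_i^*(z_i^*)$. Its existence, which is part of hypothesis (H) in [9], need not be assumed. The sum $\sum_if_i^*(x_i^*)$ also exists in $\mathbb R_\infty$ for every $x^*\in\mathcal X^*$, because $x^*$ and $z^*$ differ in finitely many coordinates.

For $\bar x^*\in\mathcal X^*$ we consider the problems

$$
\begin{aligned}
&(\mathrm P)\qquad\inf_{x\in\mathcal X}\ p(x),&&p(x):=f(x)+g(x)-\langle\bar x^*,x\rangle,\\
&(\mathrm D)\qquad\sup_{x^*\in\mathcal X^*}d(x^*),&&d(x^*):=-\sum_{i\in I}f_i^*(x_i^*)-g^*(\bar x^*-x^*).
\end{aligned}
$$

We write $\min(\mathrm P)$ or $\max(\mathrm D)$ when the optimal value is attained. As usual, an objective that is identically $+\infty$ or identically $-\infty$ attains its value at every point. We can now prove Theorem 1 of [9].

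**Theorem 1** *Let $g$ and $f_i$, $i\in I$, be proper convex and lower semicontinuous. Assume that (A) holds and that $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, and put*

$$
Q:=\sum\nolimits_{i\in I}^{w^*}L_i(\operatorname{epi}f_i^*)+\operatorname{epi}g^*.
$$

*For each $\bar x^*\in\mathcal X^*$ the following statements are equivalent:*

(i) $\inf(\mathrm P)=\max(\mathrm D)$.

(ii) *$Q$ is $w^*$-closed regarding $\{\bar x^*\}\times\mathbb R$.*

*Consequently, (i) holds for all $\bar x^*\in\mathcal X^*$ if and only if $Q$ is $w^*$-closed.*

*Proof* Lemma 2 with $U=\mathcal X^*$, $\phi_i=f_i^*$ and $a=z^*$ gives

$$
e_Q(x)=\sum_{i\in I}f_i^{**}(x_i)+g^{**}(x)=f(x)+g(x).
$$

This function is finite somewhere, and $Q$ is convex and stable under upward translations. So $\overline Q=\operatorname{epi}(f+g)^*$ by Lemma 1. With $\alpha:=\inf(\mathrm P)=-(f+g)^*(\bar x^*)<+\infty$, we have for every real $c$

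$$
(\bar x^*,-c)\in\overline Q\iff c\le\alpha,\tag{3}
$$

$$
(\bar x^*,-c)\in Q\iff c\le d(x^*)\ \text{ for some }x^*\in\mathcal X^*.\tag{4}
$$

In (4), "$\Rightarrow$" follows by adding the inequalities that define the epigraphs. For "$\Leftarrow$", note that $r:=\sum_if_i^*(x_i^*)$ is then real, and write

$$
(\bar x^*,-c)=(x^*,r)+(\bar x^*-x^*,\,-c-r).
$$

Since $Q\subset\overline Q$, (3) and (4) give $d\le\alpha$. They also show that (ii) holds if and only if every real $c\le\alpha$ is at most some value of $d$. If $\alpha$ is real, this says that $d$ attains $\alpha$, which is (i). If $\alpha=-\infty$, both statements are true. The last assertion follows because the lines $\{\bar x^*\}\times\mathbb R$ cover $\mathcal X^*\times\mathbb R$. □

**Remark 2** In [9] the dual objective is also written as $-f^*(x^*)-g^*(\bar x^*-x^*)$. The two forms agree whenever $f$ is everywhere defined and proper, and in particular in Theorem 1. Indeed, for $U=\mathcal X$ and $\phi_i=f_i$, the set (2) is contained in $\operatorname{epi}f$ and contains $(x,f(x))$ for every $x\in\operatorname{dom}f$. Its envelope is thus $f^*$, and Lemma 2 gives $f^*(x^*)=\sum_if_i^*(x_i^*)$.

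## 5 Reverse strong duality

We now exchange the roles of $\mathcal X$ and $\mathcal X^*$. Put $\tilde g(x):=g(-x)+\langle\bar x^*,x\rangle$, so that

$$
p(x)=f(x)+\tilde g(-x),\qquad\tilde g^*(x^*)=g^*(\bar x^*-x^*).
$$

**Theorem 2** *Let $g$ and $f_i$, $i\in I$, be proper convex, and let $\bar x^*\in\mathcal X^*$. Assume that (A) holds at a point $z^*$ with $g^*(\bar x^*-z^*)<+\infty$, and that $\operatorname{dom}f\ne\emptyset$. The following statements are equivalent:*

(i) $\min(\mathrm P)=\sup(\mathrm D)$.

(ii) *$R:=\sum_{i\in I}^{w}M_i(\operatorname{epi}f_i)+\operatorname{epi}\tilde g$ is closed regarding $\{0\}\times\mathbb R$.*

*Proof* Lemma 2 with $U=\mathcal X$, $\phi_i=f_i$ and $a\in\operatorname{dom}f$ gives $e_R=-d$, which is finite at $z^*$. Hence $\overline R=\operatorname{epi}(-d)^*$ by Lemma 1. With $\beta:=\sup(\mathrm D)=(-d)^*(0)>-\infty$, we have for every real $c$

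$$
(0,c)\in\overline R\iff c\ge\beta,\tag{5}
$$

$$
(0,c)\in R\iff c\ge p(x)\ \text{ for some }x\in\mathcal X.\tag{6}
$$

In (6), "$\Rightarrow$" follows again by addition, and "$\Leftarrow$" from $(0,c)=(x,f(x))+(-x,c-f(x))$. Thus $p\ge\beta$, and (ii) holds if and only if every real $c\ge\beta$ is at least some value of $p$. This is (i) if $\beta$ is real, and both statements are true if $\beta=+\infty$. □

**Remark 3** Theorem 2 of [9] assumes that the data are also lower semicontinuous, that $f$ is everywhere defined with nonempty domain, and that some $z^*\in\operatorname{dom}f^*$ satisfies $\bar x^*-z^*\in\operatorname{dom}g^*$. Then $f$ is proper, and Remark 2 shows that (A) holds at $z^*$. So that theorem is contained in Theorem 2.

In the next statement $\delta_K$ is the indicator function of $K$ and $\sigma_K:=\delta_K^*$. The proof adapts the compactness argument given for network flows in Remark 9 of [9].

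**Corollary 1** *Let the $f_i$ be proper convex, with $\{f_i\le t\}$ compact for every real $t$, and let the numbers $m_i:=\inf f_i$ be summable. Then for every nonempty closed convex set $K\subset\mathcal X$,*

$$
\min_{x\in K}\sum_{i\in I}f_i(x_i)=\sup_{x^*\in\mathcal X^*}\Big(-\sum_{i\in I}f_i^*(x_i^*)-\sigma_K(-x^*)\Big).
$$

*Proof* Each $f_i$ is lower semicontinuous and attains $m_i$, and $f_i^*(0)=-m_i$. So Theorem 2 applies with $g=\delta_K$ and $\bar x^*=z^*=0$. Put $m:=\sum_im_i$. By (1) with $b_i=m_i$, the function $f$ is lower semicontinuous and

$$
\{f\le t\}\subset\prod_{i\in I}\{f_i\le m_i+t-m\}.
$$

By Tychonoff's theorem, the level sets of $f$ are compact.

Let $(0,c)\in\overline R$. There is a net $(x^\nu-k^\nu,c^\nu)\to(0,c)$ with $k^\nu\in K$ and $f(x^\nu)\le c^\nu$. Eventually $f(x^\nu)\le c+1$, so along a subnet $x^\nu\to x$ with $f(x)\le c$. Along the same subnet $k^\nu\to x$, whence $x\in K$. By (6), $(0,c)\in R$, and Theorem 2 gives the result. □

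**Remark 4** Theorem 4 of [9] obtains this equality by truncation. There $I=\mathbb N$, the $X_i$ are finite dimensional, and $K$ is a closed subspace meeting $\operatorname{dom}f$, so that $\sigma_K=\delta_{K^\perp}$. The $f_i$ are nonnegative, proper convex and lower semicontinuous, with compact domains and $\sum_i\sup_{\operatorname{dom}f_i}|f_i|<+\infty$. These assumptions imply those of Corollary 1.
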